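\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\Large\bf Stochastic Linear-quadratic Control with Affine or Indefinite Quadratic Constraints: An Exact Condition for Strong Duality and Generic Feedback Solvability}
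\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} We study feasible stochastic linear-quadratic problems in a Brownian filtration, with bounded random coefficients and finitely many equality and inequality constraints in expectation. For affine constraints, strong duality and the KKT characterization are proved without a Slater condition and without any convexity assumption. If the cost is uniformly convex, the optimal control is a Riccati feedback with no boundedness hypothesis on the gain, and invertibility of the dual problem is characterized exactly. We then allow any finite number of indefinite quadratic constraints. We identify a constraint qualification that is necessary and sufficient for strong duality, with dual attainment, to hold for every cost. Under it, local minimizers are global. If moreover the value is finite for every linear term of the cost, then for an open dense set of random linear terms the problem has a unique optimal control, and this control is a Riccati feedback.
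\end{minipage}
\end{center}

\section{Introduction}

A natural way to solve a stochastic linear-quadratic (SLQ) problem with finitely many constraints is to attach a multiplier to each constraint, solve the relaxed problem by a Riccati equation, and determine the multipliers from a finite-dimensional problem. Gou, Huang, Long and Kang \cite{GHLK} carried this out for affine constraints and random coefficients. Their strong duality and KKT theorems \cite[Theorems 3.2--3.4]{GHLK} rest on three hypotheses: a Slater condition, uniform convexity of the cost, and, for the feedback form, an essential bound on $\int_s^T|\Theta|^2dt$, where $\Theta$ is the feedback gain. They obtain uniqueness of the multiplier from an invertibility assumption, for which they give a sufficient condition based on Malliavin calculus. Convex quadratic constraints appear in their paper only through approximation by affine ones.

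The closest works on constrained SLQ problems also rely on convexity. Lim and Zhou \cite{LZ} treated integral quadratic constraints by convex duality, and Zhang and Zhang \cite{ZZ} treated linear equalities for the expected terminal state. Recently Shao, Xu and Zhang \cite{SXZ} solved the problem with prescribed $\E X(T)$ without a bound on the gain. They assume nonnegative weights with a uniform positivity condition, and build on Kohlmann and Tang \cite{KT}.

Duality without convexity is known in other settings. Yakubovich \cite{Ya} and Megretski and Treil \cite{MT} obtained it for time-invariant problems on an infinite horizon. Gattami \cite{Ga} reduced discrete-time stochastic problems with arbitrary quadratic constraints to semidefinite programs, allowing extra noise in the control. Pfeiffer \cite{Pf} exploited a convexity property of the reachable distributions of a controlled diffusion. Pfeiffer, Tan and Zhou \cite{PTZ} proved duality for nonlinear problems in a weak formulation, and noted that equality constraints obstruct their passage to a fixed Brownian filtration.

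Here the filtration is fixed, the constraints are met exactly, and both the cost and the constraints may be indefinite quadratic functionals. The problem is always assumed feasible. There are three main contributions.
\begin{enumerate}
\item We give a condition (CQ) on the constraints that is \emph{necessary and sufficient} for strong duality, with dual attainment, to hold for every cost (Theorem \ref{duality}). Under (CQ), local minimizers are global and are characterized by the KKT condition together with convexity of the Lagrangian (Theorem \ref{kkt}).
\item Assume (CQ), and assume that the value is finite for every linear term of the cost. Then, for an \emph{open dense} set of linear terms, the problem has a unique optimal control, which is the Riccati feedback of a uniformly convex Lagrangian (Theorem \ref{generic}). The number of nonconvex constraints is arbitrary. The statement is false for deterministic controls, and ``open dense'' cannot be replaced by ``all'' (Example \ref{triangle}).
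\item Affine constraints always satisfy (CQ), so the duality theorem of \cite{GHLK} holds with none of its hypotheses. The feedback formula needs only uniform convexity, which is also necessary for the value to be finite for all linear terms. The invertibility assumption is characterized by a condition that does not involve the cost (Theorem \ref{affine}).
\end{enumerate}

Several tools are borrowed. Randomizing a control after a short initial interval is an idea found in \cite{Pf}. The use of Lyapunov's convexity theorem to close duality gaps is classical; see \cite{KP} and its references. That polyhedral constraints need no Slater point in convex programming is also classical \cite{Ro}. Riccati solvability is taken from Sun, Xiong and Yong \cite{SXY}. For bounded feasible sets, Stegall's principle \cite{St} already gives generic existence of a minimizer, but it gives neither openness nor a feedback. To our knowledge, the necessity of (CQ) and Theorem \ref{generic} have no counterpart in the works above.

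Section 2 formulates the problem. Section 3 proves strong duality, the KKT condition and the feedback formula. Section 4 treats generic solvability and invertibility and gives two examples. Section 5 concludes.

\section{Preliminaries}

\subsection{Problem Formulation}

Let $W$ be a one-dimensional Brownian motion on a complete probability space, with augmented natural filtration $(\F_t)$. Fix $0\le s<T$ and $\xi\in\R^n$. Let $\U$ be the Hilbert space of progressively measurable $\R^m$-valued processes with $\|u\|^2=\E\int_s^T|u|^2dt<\infty$, and let $\ip{\cdot}{\cdot}$ be its inner product. Euclidean products are written $x\cdot y$. The identity matrix is $\mathcal I_n$, and $\ri$ denotes the relative interior. We write $\mathcal S^2$ for the continuous adapted processes with $\E\sup_t|X(t)|^2<\infty$.

The state equation is
\begin{equation}\label{state}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(s)=\xi,
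\end{equation}
where $A,B,C,D$ are bounded and progressively measurable. Its solution is denoted by $X^u$, and the solution with $\xi=0$ by $\widetilde X^u$. The map $u\mapsto\widetilde X^u$ is linear and bounded from $\U$ to $\mathcal S^2$, and $X^u=X^0+\widetilde X^u$.

\begin{defn}
The class $\Q$ consists of the functionals $f(u)=\E\,\ell_f(u)$, where, with $X=X^u$,
\begin{align*}
\ell_f(u)=&\int_s^T\big[EX\cdot X+2Fu\cdot X+Iu\cdot u+2G\cdot X+2K\cdot u\big]dt\\
&+MX(T)\cdot X(T)+2N\cdot X(T)+c_f .
\end{align*}
The processes $E,F,I,G,K$ are progressively measurable, $M,N$ are $\F_T$-measurable, and $c_f\in\R$. The weights $E,F,I,M$ are bounded, $E,I,M$ are symmetric, and $G,K,N$ are square integrable. No sign condition is imposed. We call $f$ \emph{affine} if $E,F,I,M$ vanish.
\end{defn}

The class $\Q$ is a linear space. It contains $\ip{w}{\cdot}$ and $\|\cdot-w\|^2$ for every $w\in\U$. Each $f\in\Q$ has the form
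\[
f(u)=\ip{\Hs_fu}{u}+2\ip{b_f}{u}+f(0),
\]
with $b_f\in\U$ and $\Hs_f$ bounded and self-adjoint. The form $\ip{\Hs_fu}{u}$ is obtained from $f$ by setting $\xi,G,K,N,c_f$ to zero. Put
\[
\mu(f)=\inf_{\|u\|=1}\ip{\Hs_fu}{u}.
\]
Then $f$ is convex if and only if $\mu(f)\ge0$. We call $f$ \emph{uniformly convex} if $\mu(f)>0$.

Fix $q=(q_1,\dots,q_l)\in\Q^l$ and $0\le l'\le l$, and set
\[
\K=(-\infty,0]^{l'}\times\{0\}^{l-l'},\qquad \K^\circ=[0,\infty)^{l'}\times\R^{l-l'},\qquad U^{ad}=\{u\in\U: q(u)\in\K\}.
\]
\emph{Throughout the paper, $U^{ad}$ is assumed to be nonempty.} It is closed, but it need not be convex.

\begin{prob}\label{primal}
Given $J\in\Q$, find $\widehat u\in U^{ad}$ attaining $V=\inf_{u\in U^{ad}}J(u)$.
\end{prob}

The problem of \cite{GHLK} is the case in which all constraints are affine:
\begin{equation}\label{aff}
q_i(u)=2\E\Big[\int_s^T(\alpha_i\cdot X+\beta_i\cdot u)\,dt+\gamma_i\cdot X(T)\Big]-2a_i .
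\end{equation}
Our condition on the constraints is the following.
\begin{quote}
{\bf (CQ)} If $\nu\in\K^\circ$ and $\nu\cdot q(u)\ge0$ for all $u\in\U$, then $\nu\cdot q$ vanishes identically.
\end{quote}

\begin{prop}\label{cq}
Condition (CQ) holds in each of the following cases.
\begin{enumerate}[(I)]
\item All constraints are affine.
\item The equality constraints are affine, and some $\bar u\in U^{ad}$ satisfies every non-affine inequality strictly.
\item The origin is an interior point of $q(\U)$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\nu\in\K^\circ$ and $\nu\cdot q\ge0$. In case (II) we have $0\le\nu\cdot q(\bar u)\le0$, which forces $\nu_i=0$ whenever $q_i$ is not affine. So $\nu\cdot q$ is affine, nonnegative and zero at $\bar u$, and it vanishes identically. Case (I) is a special case of (II). In case (III), $\nu=0$.
\end{proof}

\subsection{Motivating Examples}

\begin{example}
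The quadratic constraint of \cite[Example 2.1]{GHLK} belongs to $\Q$, so it needs no affine approximation here. The class also covers nonconvex requirements. Examples are a band $a_1\le\E|X(T)|^2\le a_2$, a prescribed energy $\|u\|^2=a$, and a prescribed mean together with a prescribed covariance matrix of $X(T)$.
\end{example}

\begin{example}
Quadratic constraints need some qualification even when they are convex. Let $dX=u\,dt$ on $[0,1]$ with $X(0)=0$, and minimize $J=\E(X(1)-1)^2$ subject to $q_1=\E\int_0^1X^2dt\le0$. Condition (CQ) fails. Only $u=0$ is admissible, so $V=1$. But $\inf_\U(J+\lambda q_1)=0$ for every $\lambda\ge0$, as the controls $j\one_{[1-1/j,1]}$ show.
\end{example}

\section{Dual Problem and the KKT Condition}

For $\lambda\in\R^l$, let $J^\lambda=J+\lambda\cdot q\in\Q$ and $d(\lambda)=\inf_{u\in\U}J^\lambda(u)$.

\begin{prob}\label{dual}
Maximize $d(\lambda)$ over $\lambda\in\K^\circ$.
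\end{prob}

Clearly $d(\lambda)\le V$ on $\K^\circ$. If $\widehat u$ is optimal, $\lambda\in\K^\circ$ and $d(\lambda)=V$, then $V\le J^\lambda(\widehat u)\le J(\widehat u)=V$. Therefore
\begin{equation}\label{saddle}
\widehat u\text{ minimizes }J^\lambda\text{ on }\U,\qquad\lambda\cdot q(\widehat u)=0.
\end{equation}

\subsection{Strong Duality}

Let $\U_+$ be the set of controls that vanish on $[s,t]$ for some deterministic $t\in(s,T)$. It is a dense subspace of $\U$.

\begin{lem}\label{mix}
Let $\Q_0\subset\Q$ and $\mathcal W\subset\U_+$ be finite sets, and let $p_1,\dots,p_r\ge0$ have sum one. There is a partition $\Omega_1,\dots,\Omega_r$ of $\Omega$ such that, for all $w_1,\dots,w_r\in\mathcal W$,
\[
\sum_j\one_{\Omega_j}w_j\in\U_+\qquad\text{and}\qquad f\Big(\sum_j\one_{\Omega_j}w_j\Big)=\sum_jp_jf(w_j)\quad(f\in\Q_0).
\]
In particular, the image of $\U_+$ under any finite tuple of functionals in $\Q$ is convex.
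\end{lem}
\begin{proof}
Choose $t\in(s,T)$ such that every $w\in\mathcal W$ vanishes on $[s,t]$. The probability $\mathbb P$ is atomless on $\F_t$, because $W(t)$ has a continuous law. So the finitely many signed measures
\[
\F_t\ni\Omega'\mapsto\E[\one_{\Omega'}\ell_f(w)],\qquad f\in\Q_0,\ w\in\mathcal W,
\]
are atomless. By Lyapunov's theorem \cite[Theorem 5.5]{Ru} their joint range is convex. Applying this successively gives a partition in $\F_t$ with $\E[\one_{\Omega_j}\ell_f(w)]=p_jf(w)$ for all $j,f,w$.

The control $u=\sum_j\one_{\Omega_j}w_j$ lies in $\U_+$. The states $X^{w_j}$ agree on $[s,t]$, and the indicators are $\F_t$-measurable. Uniqueness for \eqref{state} therefore gives $X^u=\sum_j\one_{\Omega_j}X^{w_j}$. Hence $\ell_f(u)=\sum_j\one_{\Omega_j}\ell_f(w_j)$, and we take expectations.
\end{proof}

\begin{lem}\label{rank}
If $f\in\Q$ and $\Hs_f\ne0$, then $\Hs_f$ has infinite rank.
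\end{lem}
\begin{proof}
Put $f^0(u)=\ip{\Hs_fu}{u}$, and choose $w\in\U_+$ with $f^0(w)\ne0$. Apply Lemma \ref{mix} with $\xi=0$, $\Q_0=\{f^0\}$, $\mathcal W=\{0,w\}$ and $p_j=1/r$. The controls $v_j=\one_{\Omega_j}w$ satisfy $f^0(v_j)=f^0(w)/r$, and $f^0(v_i+v_j)=2f^0(w)/r$ for $i\ne j$. So the matrix $(\ip{\Hs_fv_i}{v_j})_{i,j\le r}$ is a nonzero multiple of the identity. The rank of $\Hs_f$ is thus at least $r$, for every $r$.
\end{proof}

We use the following form of separation \cite[Theorem 20.2]{Ro}.
\begin{quote}
{\bf (S)} Let $\mathcal P$ be a nonempty polyhedron and $\mathcal E$ a nonempty convex set in a Euclidean space, with $\mathcal P\cap\ri\mathcal E=\emptyset$. Then there are a linear form and a number $\kappa$ such that the form is at most $\kappa$ on $\mathcal P$, at least $\kappa$ on $\mathcal E$, and not identically $\kappa$ on $\mathcal E$.
\end{quote}

\begin{thm}\label{duality}
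The following are equivalent.
\begin{enumerate}[(I)]
\item Condition (CQ) holds.
\item For every $J\in\Q$, one has $V=\max_{\lambda\in\K^\circ}d(\lambda)$ in $[-\infty,\infty)$, the maximum being attained.
\item The assertion in (II) holds for the costs $J(u)=\|u-w\|^2$, $w\in\U$.
\end{enumerate}
\end{thm}
\begin{proof}
(I)$\Rightarrow$(II). If $V=-\infty$, then $d\equiv-\infty$ on $\K^\circ$. Suppose $V$ is finite, and put
\[
\mathcal E=\{(q(u),J(u)+\tau):u\in\U_+,\ \tau\ge0\},\qquad\mathcal P=\K\times(-\infty,V].
\]
The set $\mathcal E$ is convex by Lemma \ref{mix}, and the vertical direction is parallel to its affine hull. If $(y,z)\in\mathcal P\cap\ri\mathcal E$, then $(y,z-\varepsilon)\in\mathcal E$ for some $\varepsilon>0$. This gives an admissible control of cost less than $V$, which is impossible.

So (S) provides a form $(y,z)\mapsto\lambda\cdot y+\lambda_0z$ and a number $\kappa$. The upper bound on $\mathcal P$ gives $\lambda\in\K^\circ$, $\lambda_0\ge0$ and $\kappa\ge\lambda_0V$. The lower bound on $\mathcal E$ and the density of $\U_+$ give
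\[
\lambda\cdot q(u)+\lambda_0J(u)\ge\kappa\ge\lambda_0V\qquad(u\in\U).
\]
If $\lambda_0=0$, then (CQ) gives $\lambda\cdot q\equiv0$ and so $\kappa=0$. The form is then identically $\kappa$ on $\mathcal E$, contrary to (S). Thus $\lambda_0>0$, and $d(\lambda/\lambda_0)\ge V$.

(II)$\Rightarrow$(III) is immediate.

(III)$\Rightarrow$(I). Suppose that $\nu\in\K^\circ$ and that $g=\nu\cdot q$ is nonnegative and not identically zero. Then $g=0$ on $U^{ad}$. Fix $\bar u\in U^{ad}$. Since $\bar u$ minimizes $g$,
\[
g(u)=\ip{\Hs_g(u-\bar u)}{u-\bar u},\qquad \Hs_g\ge0,\quad\Hs_g\neq0 .
\]
Hence $U^{ad}\subset\bar u+\ker\Hs_g$. By Lemma \ref{rank}, some $z$ in the range of $\Hs_g$ lies outside the span of $\nabla q_1(\bar u),\dots,\nabla q_l(\bar u)$.

Take $J(u)=\|u-\bar u-z\|^2$. On $U^{ad}$ it equals $\|u-\bar u\|^2+\|z\|^2$, so $\bar u$ is optimal. By (III) and \eqref{saddle}, $2z=\sum_i\lambda_i\nabla q_i(\bar u)$ for some $\lambda$. This is a contradiction.
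\end{proof}

\subsection{The KKT Condition}

\begin{thm}\label{kkt}
Assume (CQ). Let $J\in\Q$, $\widehat u\in U^{ad}$ and $\delta\ge0$. The following are equivalent.
\begin{enumerate}[(I)]
\item $J(u)\ge J(\widehat u)+\delta\|u-\widehat u\|^2$ for all $u\in U^{ad}$ in a neighbourhood of $\widehat u$.
\item The same inequality holds for all $u\in U^{ad}$.
\item There is $\lambda\in\K^\circ$ with
\begin{equation}\label{KKT}
\lambda\cdot q(\widehat u)=0,\qquad\nabla J^\lambda(\widehat u)=0,\qquad\mu(J^\lambda)\ge\delta .
\end{equation}
\end{enumerate}
In particular, every local minimizer of Problem \ref{primal} is global.
\end{thm}
\begin{proof}
Condition \eqref{KKT} implies
\begin{equation}\label{growth}
J^\lambda(u)\ge J(\widehat u)+\delta\|u-\widehat u\|^2\qquad(u\in\U).
\end{equation}
Conversely, let \eqref{growth} hold with $\lambda\in\K^\circ$. Taking $u=\widehat u$ gives $\lambda\cdot q(\widehat u)=0$. So \eqref{growth} is an equality at $\widehat u$, and \eqref{KKT} follows. Since $J\ge J^\lambda$ on $U^{ad}$, we get (III)$\Rightarrow$(II)$\Rightarrow$(I).

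Let (I) hold on the closed ball of radius $\varepsilon$ about $\widehat u$. Add the constraint $q_0(u)=\|u-\widehat u\|^2-\varepsilon^2\le0$. The enlarged system satisfies (CQ). Indeed, suppose $\nu\cdot q+\nu_0q_0\ge0$ with $\nu\in\K^\circ$ and $\nu_0\ge0$. Evaluation at $\widehat u$ gives $\nu_0=0$, and then (CQ) for $q$ applies.

For the enlarged system, the cost $J-\delta\|\cdot-\widehat u\|^2\in\Q$ has value $J(\widehat u)$. By Theorem \ref{duality}, there are $\lambda\in\K^\circ$ and $\lambda_0\ge0$ such that
\[
J^\lambda(u)-\delta\|u-\widehat u\|^2+\lambda_0q_0(u)\ge J(\widehat u)\qquad(u\in\U).
\]
Evaluation at $\widehat u$ gives $\lambda_0=0$, which leaves \eqref{growth}.
\end{proof}

\begin{remark}
The stationarity condition in \eqref{KKT} is the usual maximum principle for $J^\lambda$. The case $\delta>0$ uses Theorem \ref{duality} for a cost that may be nonconvex even when $J$ is convex.
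\end{remark}

\subsection{The Feedback Form}

In this subsection $f\in\Q$ is uniformly convex, with coefficients $E,F,I,G,K,M,N$. Its Riccati equation is
\begin{equation}\label{ric}
\begin{cases}
dP=-\big[E+PA+A^\top P+C^\top\Lambda+\Lambda C+C^\top PC-L^\top S^{-1}L\big]dt+\Lambda\,dW,\\
P(T)=M,
\end{cases}
\end{equation}
where
\[
S=I+D^\top PD,\qquad L=F^\top+B^\top P+D^\top\Lambda+D^\top PC,\qquad\Theta=-S^{-1}L .
\]

\begin{prop}[{\cite[Theorems 6.1--6.3]{SXY}}]\label{sxy}
Equation \eqref{ric} has a symmetric adapted solution $(P,\Lambda)$ such that $P$ is bounded and continuous, $\Lambda$ is square integrable, and $S$ is uniformly positive definite. For this solution, the matrix process given by
\[
d\Psi=(A+B\Theta)\Psi\,dt+(C+D\Theta)\Psi\,dW,\qquad\Psi(s)=\mathcal I_n,
\]
is invertible. The columns of $\Theta\Psi$ belong to $\U$; they are the optimal controls of the homogeneous problem for the unit initial vectors.
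\end{prop}

The result is stated in \cite{SXY} on $[0,T]$. To apply it, extend the coefficients to $[0,s)$ by $A=B=C=D=E=F=0$ and $I=\mathcal I_m$. We fix the solution given by Proposition \ref{sxy}. Since $\int_s^T|\Theta|^2dt<\infty$ almost surely, for every $v\in\U$ the closed-loop equation obtained by inserting $u=\Theta X+v$ in \eqref{state} has a unique continuous solution.

The estimate in the next lemma is a standard BMO argument; see \cite{KT}, and \cite{MLM} for indefinite weights. We include its proof.

\begin{lem}\label{iso}
There is a constant $c$ such that, for every $X\in\mathcal S^2$,
\begin{equation}\label{carleson}
\E\int_s^T(|\Lambda|^2+|\Theta|^2)|X|^2dt\le c\,\E\sup_t|X(t)|^2 .
\end{equation}
The operator $\T u=u-\Theta\widetilde X^u$ is a bounded bijection of $\U$, and $\Hs_f=\T^*S\T$.
\end{lem}
\begin{proof}
Choose $\kappa$ with $\bar P=P+\kappa\mathcal I_n\ge0$. Then $\tr(\bar PL^\top S^{-1}L)\ge0$. The other terms in the generator of \eqref{ric} are bounded by a multiple of $1+|\Lambda|$. So the drift of $|\bar P|^2$ is at least $\frac12|\Lambda|^2-c_1$ for some constant $c_1$, and its martingale part is square integrable. Since $\bar P$ is bounded and $|\Theta|\le c_2(1+|\Lambda|)$, the process $\phi=|\Lambda|^2+|\Theta|^2$ satisfies
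\[
\E\Big[\int_\tau^T\phi\,dt\,\Big|\,\F_\tau\Big]\le c
\]
for all stopping times $\tau\in[s,T]$. With $\tau_y=\inf\{t\ge s:|X(t)|^2>y\}\wedge T$, we obtain
\[
\E\int_s^T\phi|X|^2dt\le\int_0^\infty\E\Big[\one_{\{\tau_y<T\}}\int_{\tau_y}^T\phi\,dt\Big]dy\le c\int_0^\infty\mathbb P\big(\sup_t|X(t)|^2>y\big)dy .
\]
This is \eqref{carleson}. In particular $\T$ is bounded.

Let $X=X^u$ and $v=u-\Theta X\in\U$. It\^o's formula gives
\[
d(PX\cdot X)=\big[Sv\cdot v-EX\cdot X-2Fu\cdot X-Iu\cdot u\big]dt+\big[\Lambda X+2P(CX+Du)\big]\cdot X\,dW .
\]
The bracket in the last term is square integrable by \eqref{carleson}, and $X\in\mathcal S^2$. So the stochastic integral is a martingale, and
\begin{equation}\label{square}
\E\Big[\int_s^T(EX\cdot X+2Fu\cdot X+Iu\cdot u)dt+MX(T)\cdot X(T)\Big]=\E[P(s)\xi\cdot\xi]+\ip{Sv}{v}.
\end{equation}
Taking $\xi=0$ gives $\Hs_f=\T^*S\T$. As $S$ is bounded and $\mu(f)>0$, the operator $\T$ is bounded below. It is therefore injective with closed range.

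It remains to show that the range is dense. Let $v\in\U$, and let $X$ solve the closed-loop equation with input $v$ and $X(s)=0$. Let $\tau_j$ be the first time at which
\[
|\Psi(t)^{-1}X(t)|+\int_s^t|\Theta X+v|^2dt'
\]
reaches $j$, capped at $T$. Then $\tau_j\uparrow T$, and $\eta_j=\Psi(\tau_j)^{-1}X(\tau_j)$ is bounded. Hence
\[
u_j=(\Theta X+v)\one_{[s,\tau_j]}+\Theta\Psi\eta_j\one_{(\tau_j,T]}
\]
belongs to $\U$. The state $\widetilde X^{u_j}$ equals $X$ up to $\tau_j$ and $\Psi\eta_j$ afterwards. Thus $\T u_j=v\one_{[s,\tau_j]}$, which converges to $v$.
\end{proof}

Let $(\alpha,\beta,\gamma)$ be square-integrable data of the same type as $(G,K,N)$. Consider the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
\begin{cases}
dR=-[A^\top R+C^\top r+\alpha+\Theta^\top\rho]\,dt+r\,dW,\qquad R(T)=\gamma,\\
\rho=\beta+B^\top R+D^\top r .
\end{cases}
\end{equation}
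Let $(\widetilde R,\widetilde r,\widetilde\rho)$ solve the same system with the term $\Theta^\top\rho$ deleted. That system has bounded coefficients and does not involve $f$.

\begin{lem}\label{adj}
Equation \eqref{bsde} has a unique solution with $R\in\mathcal S^2$ and $r$ square integrable. It satisfies $\T^*\rho=\widetilde\rho$ and, for every $u\in\U$ and $X=X^u$,
\begin{equation}\label{linear}
\E\Big[\int_s^T(\alpha\cdot X+\beta\cdot u)dt+\gamma\cdot X(T)\Big]=\E[R(s)\cdot\xi]+\ip{\rho}{u-\Theta X}.
\end{equation}
\end{lem}
\begin{proof}
Let $h\in\U$, and let $\eta\ge0$ be bounded and $\F_T$-measurable. Apply \eqref{carleson} to the continuous martingale $\E[\eta|\F_t]$ and use Doob's inequality:
\[
\E\Big[\eta\int_s^T|\Theta||h|\,dt\Big]=\E\int_s^T\E[\eta|\F_t]\,|\Theta||h|\,dt\le2\sqrt c\,\|h\|\,(\E\eta^2)^{1/2}.
\]
Hence $\int_s^T|\Theta^\top h|dt\in L^2(\Omega)$.

Replace $\Theta^\top\rho$ by $\Theta^\top h$ in \eqref{bsde}. The resulting BSDE has bounded coefficients and a free term in $L^2(\Omega;L^1(s,T))$. It therefore has a unique solution $(R^h,r^h)$ in the stated class \cite[Lemma 2.1]{SXY}. Put $\rho^h=\beta+B^\top R^h+D^\top r^h$. By It\^o's formula for $R^h\cdot X$, the left side of \eqref{linear} equals
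\begin{equation}\label{lin2}
\E[R^h(s)\cdot\xi]+\ip{\rho^h}{u}-\ip{h}{\Theta X}.
\end{equation}
Take $\xi=0$ and compare with the case $h=0$. This gives $\ip{\widetilde\rho}{u}=\ip{\rho^h}{u}-\ip{h}{u-\T u}$ for all $u$, that is,
\[
\rho^h-h=\widetilde\rho-\T^*h .
\]
Solutions of \eqref{bsde} correspond exactly to the $h\in\U$ with $\rho^h=h$. By Lemma \ref{iso} there is exactly one such $h$, namely $(\T^*)^{-1}\widetilde\rho$. For this $h$, \eqref{lin2} is \eqref{linear}.
\end{proof}

\begin{thm}\label{feedback}
Let $f\in\Q$ be uniformly convex, and let $(Q,\pi,\psi)$ be the solution $(R,r,\rho)$ of \eqref{bsde} for the data $(G,K,N)$. Then the feedback
\begin{equation}\label{fb}
u=\Theta X-S^{-1}\psi
\end{equation}
generates a control in $\U$. This control is the unique minimizer of $f$, and
\begin{equation}\label{val}
\min_\U f=\E\big[(P(s)\xi+2Q(s))\cdot\xi\big]+c_f-\ip{S^{-1}\psi}{\psi}.
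\end{equation}
\end{thm}
\begin{proof}
Put $v=u-\Theta X^u=\T u-\Theta X^0$. By \eqref{square} and \eqref{linear},
\[
f(u)=\E\big[(P(s)\xi+2Q(s))\cdot\xi\big]+c_f+\ip{Sv}{v}+2\ip{\psi}{v}.
\]
The map $u\mapsto v$ is a bijection of $\U$, and the right side has the unique minimizer $v=-S^{-1}\psi$. The corresponding state solves the closed-loop equation, whose solution is unique.
\end{proof}

We call \eqref{fb} the \emph{Riccati feedback of $f$}. By Theorems \ref{kkt} and \ref{feedback}, under (CQ) every optimal control with quadratic growth ($\delta>0$) is the Riccati feedback of some $J^\lambda$.

\section{Generic Feedback Solvability and Invertibility}

\subsection{Quadratic Constraints}

For $k\in\U$, let $J_k=J+2\ip{k}{\cdot}$; this replaces the coefficient $K$ of the cost by $K+k$. Denote the corresponding value by $V(k)$, and write $J_k^\lambda=J_k+\lambda\cdot q$.

\begin{thm}\label{generic}
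Assume (CQ), and let $J\in\Q$. The following are equivalent.
\begin{enumerate}[(I)]
\item $V(k)>-\infty$ for every $k\in\U$.
\item $J^\lambda$ is uniformly convex for some $\lambda\in\K^\circ$.
\item There is an open dense set $\mathcal O\subset\U$ such that, for each $k\in\mathcal O$:
\begin{itemize}
\item Problem \ref{primal} with cost $J_k$ has a unique optimal control $\widehat u_k$;
\item the dual problem has solutions, and all of them give the same functional $\lambda\cdot q$;
\item for every dual solution $\lambda$, the Lagrangian $J_k^\lambda$ is uniformly convex and $\widehat u_k$ is its Riccati feedback.
\end{itemize}
Moreover, $k\mapsto\widehat u_k$ is continuous on $\mathcal O$.
\end{enumerate}
\end{thm}

Condition (I) holds, for example, if $U^{ad}$ is bounded or if $J$ is uniformly convex. If $q_1,\dots,q_l$ are linearly independent functions, the dual solution in (III) is unique.

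The proof needs one more lemma. Let $\mathcal C=q(\U_+)$, which is convex by Lemma \ref{mix}. Let $\mathcal L$ be the direction space of its affine hull. By density, $q(\U)\subset q(0)+\mathcal L$, so the derivative $Dq(u)$ maps $\U$ into $\mathcal L$. Call $u$ \emph{regular} if $Dq(u)\U=\mathcal L$. The regular controls form an open set.

\begin{lem}\label{regular}
Let $\widehat u\in\U$ and $\bar y\in\ri\mathcal C$. There are regular controls $u_\theta$, $0<\theta<1$, such that
\[
q(u_\theta)=(1-\theta)q(\widehat u)+\theta\bar y,\qquad u_\theta\to\widehat u\quad\text{as }\theta\downarrow0 .
\]
\end{lem}
\begin{proof}
Let $r=\dim\mathcal L$. If $r=0$, take $u_\theta=\widehat u$. Otherwise choose $w_1,\dots,w_r\in\U_+$ such that the vectors $q(w_j)-q(0)$ form a basis of $\mathcal L$. Choose also $z_0,\dots,z_r\in\U_+$ such that the points $q(z_j)$ span an $r$-simplex with $\bar y$ in its relative interior.

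Fix $\theta$. For $0<\varepsilon<1/r$ and $\widetilde u\in\U_+$, the point
\[
y=\frac1{1-r\varepsilon}\Big[\bar y-\varepsilon\sum_{j=1}^rq(w_j/2)+\frac{1-\theta}\theta\big(q(\widehat u)-q(\widetilde u)\big)\Big]
\]
lies in $q(0)+\mathcal L$. It tends to $\bar y$ as $\varepsilon\to0$ and $\widetilde u\to\widehat u$. We can therefore choose $\varepsilon$ and $\widetilde u$ so that $\|\widetilde u-\widehat u\|^2\le\theta$ and $y=\sum_jt_jq(z_j)$ is a convex combination.

Apply Lemma \ref{mix} to the functionals $q_1,\dots,q_l,\|\cdot-\widehat u\|^2$ and to the set $\mathcal W$ consisting of $0$, $\widetilde u$ and all $w_j$, $w_j/2$, $z_j$. Let $u_\theta$ be the mixture that gives weight $1-\theta$ to $\widetilde u$, weight $\theta\varepsilon$ to each $w_j/2$, and weight $\theta(1-r\varepsilon)t_j$ to each $z_j$. By the definition of $y$, the value $q(u_\theta)$ is as required. Also
\[
\|u_\theta-\widehat u\|^2\le\theta+\theta\max_{i,j}\big\{\|w_i/2-\widehat u\|^2,\ \|z_j-\widehat u\|^2\big\},
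\]
which tends to zero with $\theta$.

Let $\Omega_j$ be the cell on which $w_j/2$ is used, and put $h_j=\one_{\Omega_j}w_j$. The controls $u_\theta+h_j/2$ and $u_\theta-h_j/2$ are mixtures over the same partition, with $w_j/2$ replaced by $w_j$ and by $0$ respectively. Since $q$ is quadratic, Lemma \ref{mix} gives
\[
Dq(u_\theta)h_j=q(u_\theta+h_j/2)-q(u_\theta-h_j/2)=\theta\varepsilon\big(q(w_j)-q(0)\big).
\]
These vectors span $\mathcal L$, so $u_\theta$ is regular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
(III)$\Rightarrow$(II) is clear, because $\mu(J_k^\lambda)=\mu(J^\lambda)$. (II)$\Rightarrow$(I) follows from $V(k)\ge\inf_\U J_k^\lambda$.

Assume (I). The function $V$ is finite, concave and upper semicontinuous on a Hilbert space, so it is continuous. Let $\mathcal O$ be the set of $k$ for which there are a \emph{regular} $u\in U^{ad}$ and $\lambda\in\K^\circ$ with
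\begin{equation}\label{O}
\lambda\cdot q(u)=0,\qquad\nabla J_k^\lambda(u)=0,\qquad\mu(J^\lambda)>0 .
\end{equation}

\emph{Step 1: properties of the points of $\mathcal O$.}
Let \eqref{O} hold. By Theorem \ref{kkt}, $u$ is the unique optimal control. By \eqref{growth}, $\lambda$ solves the dual problem and there is no gap. If $\lambda'$ is another dual solution, then \eqref{saddle} gives
\[
(\lambda'-\lambda)\cdot q(u)=0,\qquad(\lambda'-\lambda)\cdot Dq(u)h=0\quad(h\in\U).
\]
By regularity, $\lambda'-\lambda$ is orthogonal to $\mathcal L$. So $(\lambda'-\lambda)\cdot q$ is constant, and hence zero. Theorem \ref{feedback} gives the feedback form.

\emph{Step 2: a compactness property.}
The cone $\mathcal M=\{\lambda\cdot q:\lambda\in\K^\circ\}$ is finitely generated, so it is closed in the finite-dimensional space spanned by $q_1,\dots,q_l$. Fix a norm $|\cdot|$ on that space. Suppose that $(k_j)$ is bounded, that $g_j\in\mathcal M$, and that $\inf_j\inf_\U(J_{k_j}+g_j)>-\infty$. Then $(g_j)$ is bounded. Otherwise a subsequence of $g_j/|g_j|$ would converge to a nonzero element of $\mathcal M$ that is nonnegative on $\U$, contrary to (CQ).

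\emph{Step 3: $\mathcal O$ is open.}
Let $(k,u,\lambda)$ satisfy \eqref{O} with $u$ regular and admissible, and let $k_j\to k$. Theorem \ref{duality} gives dual solutions $\lambda_j$ for $J_{k_j}$, with $J_{k_j}+\lambda_j\cdot q\ge V(k_j)$ on $\U$. By Step 2, the functionals $\lambda_j\cdot q$ are bounded. Each cluster point $g\in\mathcal M$ satisfies $J_k+g\ge V(k)$, so $g=\lambda\cdot q$ by Step 1. Thus $\lambda_j\cdot q\to\lambda\cdot q$.

For large $j$, the functional $J_{k_j}^{\lambda_j}$ is therefore uniformly convex. Its minimizer $u_j$ converges to $u$, and so it is eventually regular. The minimizer of $J_{k_j}^{\lambda'}$ depends smoothly on $\lambda'$ near $\lambda_j$. Hence the dual function of $J_{k_j}$ is differentiable at $\lambda_j$, with gradient $q(u_j)$. As $\lambda_j$ maximizes it over $\K^\circ$, we get $q(u_j)\in\K$ and $\lambda_j\cdot q(u_j)=0$. So $k_j\in\mathcal O$ for large $j$. This argument also proves the continuity of $k\mapsto\widehat u_k$.

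\emph{Step 4: quadratic growth holds for a dense set of $k$.}
A lower semicontinuous real function on a Hilbert space has a proximal subgradient at a dense set of points \cite[Chapter 1, Theorems 2.5 and 3.1]{CLSW}. Apply this to $V$. For a dense set of $k$, there are $\widehat u\in\U$ and $\sigma,\eta>0$ with
\[
V(k+h)\ge V(k)+2\ip{\widehat u}{h}-\sigma\|h\|^2\qquad(\|h\|\le\eta).
\]
Fix such a $k$. It suffices to show that $k$ lies in the closure of $\mathcal O$.

For $u\in U^{ad}$ we have $J_k(u)+2\ip hu\ge V(k+h)$. Choose $h$ in the direction of $\widehat u-u$, with length $\min\{\|u-\widehat u\|/\sigma,\eta\}$. This gives
\[
J_k(u)-V(k)\ge\min\{\sigma^{-1}\|u-\widehat u\|^2,\ \sigma\eta^2\}.
\]
Every minimizing sequence therefore converges to $\widehat u$. So $\widehat u$ is admissible and optimal, and Theorem \ref{kkt}(I) holds with $\delta=1/\sigma$. By \eqref{growth}, the set
\[
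\mathcal G=\{g\in\mathcal M:\ J_k(u)+g(u)\ge V(k)+\delta\|u-\widehat u\|^2\text{ for all }u\in\U\}
\]
is nonempty. It is closed, and it is compact by Step 2.

\emph{Step 5: choice of a maximal multiplier.}
Fix $u_0\in\U_+$ with $q(u_0)\in\ri\mathcal C$. Choose $\lambda\in\K^\circ$ so that $\lambda\cdot q$ belongs to $\mathcal G$ and maximizes $g(u_0)$ over $g\in\mathcal G$. Then \eqref{KKT} holds for the cost $J_k$. In particular, $q(\widehat u)$ lies in the polyhedral cone
\[
\K_\lambda=\{y\in\K:\lambda\cdot y=0\}.
\]
We claim that $\K_\lambda$ meets $\ri\mathcal C$.

If it does not, (S) gives $\nu$ and $\kappa$ such that $\nu\cdot y\le\kappa$ on $\K_\lambda$, $\nu\cdot y\ge\kappa$ on $\mathcal C$, and $\nu\cdot y>\kappa$ on $\ri\mathcal C$. Since $\K_\lambda$ is a cone, $\kappa\ge0$ and $\nu\cdot y\le0$ on $\K_\lambda$. If $i\le l'$ and $\lambda_i=0$, then the negative of the $i$-th unit vector lies in $\K_\lambda$, so $\nu_i\ge0$. Hence $\lambda+t\nu\in\K^\circ$ for small $t>0$.

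By density, $\nu\cdot q\ge0$ on $\U$, so $(\lambda+t\nu)\cdot q\in\mathcal G$. But $\nu\cdot q(u_0)>0$. This contradicts the choice of $\lambda$, and the claim follows.

\emph{Step 6: $\mathcal O$ is dense.}
Take $\bar y\in\K_\lambda\cap\ri\mathcal C$, and let $u_\theta$ be given by Lemma \ref{regular}. Then $q(u_\theta)\in\K_\lambda$, so $u_\theta$ is admissible and $\lambda\cdot q(u_\theta)=0$. Put
\[
k_\theta=k-\Hs_{J^\lambda}(u_\theta-\widehat u).
\]
Then $\nabla J_{k_\theta}^\lambda(u_\theta)=\nabla J_k^\lambda(\widehat u)=0$, and $\mu(J^\lambda)\ge\delta>0$. Thus $k_\theta\in\mathcal O$, and $k_\theta\to k$ as $\theta\downarrow0$.
\end{proof}

Even when no optimal control exists, a finite value is approached by Riccati feedbacks that satisfy the constraints exactly. The regularization below is that of \cite{SLY}.

\begin{cor}\label{approx}
Assume (CQ) and $V>-\infty$. For each $\varepsilon>0$ there are $\lambda_\varepsilon\in\K^\circ$ and $w_\varepsilon\in\U$ with $\|w_\varepsilon\|\le1$ such that $J^{\lambda_\varepsilon}+\varepsilon\|\cdot-w_\varepsilon\|^2$ is uniformly convex and its Riccati feedback $u_\varepsilon$ belongs to $U^{ad}$. They can be chosen so that $J(u_\varepsilon)\to V$ as $\varepsilon\downarrow0$.
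\end{cor}
\begin{proof}
By Theorem \ref{duality}, some $J^\lambda$ with $\lambda\in\K^\circ$ is bounded below, and hence convex. So $J+\varepsilon\|\cdot\|^2$ satisfies Theorem \ref{generic}(II). Choose $k$ in its set $\mathcal O$ with $\|k\|\le\varepsilon$, and put $w_\varepsilon=-k/\varepsilon$. The resulting feedback $u_\varepsilon$ minimizes $J+\varepsilon\|\cdot-w_\varepsilon\|^2$ on $U^{ad}$. Hence $V\le J(u_\varepsilon)\le J(u)+\varepsilon(\|u\|+1)^2$ for every $u\in U^{ad}$.
\end{proof}

\subsection{Affine Constraints}

Let all constraints be of the form \eqref{aff}. Let $\widetilde\rho_i$ be the process $\widetilde\rho$ associated with $(\alpha_i,\beta_i,\gamma_i)$. When $J$ is uniformly convex, take $P,S,\Theta,\psi$ from Section 3.3 with $f=J$. Let $(R_i,r_i,\rho_i)$ solve \eqref{bsde} for $(\alpha_i,\beta_i,\gamma_i)$, and define $\Gamma\in\R^{l\times l}$ and $z\in\R^l$ by
\[
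\Gamma_{ij}=\ip{S^{-1}\rho_i}{\rho_j},\qquad z_i=\E[R_i(s)\cdot\xi]-a_i-\ip{S^{-1}\psi}{\rho_i}.
\]
The invertibility assumption of \cite{GHLK} says that $\Gamma$ is positive definite.

\begin{thm}\label{affine}
Let all constraints be affine, with $U^{ad}\neq\emptyset$, and let $J\in\Q$.
\begin{enumerate}[(I)]
\item One has $V=\max_{\K^\circ}d$, and the equivalences of Theorem \ref{kkt} hold. If $V>-\infty$, then $J$ is convex on all of $\U$.
\item $V(k)>-\infty$ for every $k\in\U$ if and only if $J$ is uniformly convex on $\U$.
\item Let $J$ be uniformly convex. Then $d(\lambda)=d(0)+2z\cdot\lambda-\Gamma\lambda\cdot\lambda$. The dual solutions are exactly the solutions of
\begin{equation}\label{lcp}
\lambda\in\K^\circ,\qquad z-\Gamma\lambda\in\K,\qquad\lambda\cdot(z-\Gamma\lambda)=0,
\end{equation}
and at least one exists. Each of them gives the unique optimal control through
\begin{equation}\label{afb}
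\widehat u=\Theta\widehat X-S^{-1}\Big(\psi+\sum_{i=1}^l\lambda_i\rho_i\Big).
\end{equation}
\item Let $J$ be uniformly convex. Then $\Gamma_{ij}=\ip{\Hs_J^{-1}\widetilde\rho_i}{\widetilde\rho_j}$, and the following are equivalent:
\begin{enumerate}[(a)]
\item $\Gamma$ is positive definite;
\item $\widetilde\rho_1,\dots,\widetilde\rho_l$ are linearly independent in $\U$;
\item the dual solution is unique for every $a\in\R^l$ for which $U^{ad}\ne\emptyset$.
\end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof}
Condition (CQ) holds by Proposition \ref{cq}, and $\Hs_{J^\lambda}=\Hs_J$ for all $\lambda$. A quadratic functional that is bounded below is convex. So (I) follows from Theorems \ref{duality} and \ref{kkt}, and (II) from Theorem \ref{generic}.

For (III), the functionals $J^\lambda$ share one Riccati equation, and \eqref{bsde} is linear in its data. By Theorem \ref{feedback}, the minimizer $u^\lambda$ of $J^\lambda$ is given by \eqref{afb}, and \eqref{val} gives the formula for $d$. The optimality condition for this concave quadratic function on $\K^\circ$ is \eqref{lcp}. A maximizer exists by (I). By \eqref{linear}, $q(u^\lambda)=2(z-\Gamma\lambda)$. So \eqref{lcp} says that $u^\lambda$ is admissible and satisfies \eqref{KKT} with $\delta=\mu(J)>0$. It is therefore the unique optimal control.

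For (IV), Lemmas \ref{iso} and \ref{adj} give $\Hs_J^{-1}=\T^{-1}S^{-1}(\T^*)^{-1}$ and $\rho_i=(\T^*)^{-1}\widetilde\rho_i$. This proves the formula for $\Gamma$, and with it (a)$\Leftrightarrow$(b). Strict concavity of $d$ gives (a)$\Rightarrow$(c). Finally, suppose $\Gamma\nu=0$ with $\nu\ne0$. Let $\lambda=(1,\dots,1)^\top$, and choose $a$ so that $z=\Gamma\lambda$. Then $u^\lambda$ is admissible, and $\lambda+t\nu$ solves \eqref{lcp} for all small $|t|$. So (c) fails.
\end{proof}

\begin{remark}
In \cite{GHLK} the dual function is maximized over those $\lambda\in\K^\circ$ for which $u^\lambda$ is admissible. By \eqref{lcp}, our dual solutions belong to that set. So Theorem \ref{affine} recovers the duality and KKT theorems of \cite{GHLK} without their Assumptions 2.1 and 3.1. The criterion in (IV)(b) involves neither the Riccati equation nor Malliavin derivatives.
\end{remark}

\subsection{Two Examples}

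In both examples $s=0$ and $T=1$. The first shows that the bound on the gain assumed in \cite{GHLK} can fail for a very simple uniformly convex cost. This phenomenon was observed in \cite{LWZ}.

\begin{example}
Let $n=m=1$, $dX=u\,dW$, and
\[
J(u)=\E\Big[\int_0^1u^2dt+MX(1)^2\Big],\qquad M=1+\one_{\{W(1)>0\}}.
\]
Equation \eqref{ric} reads $dP=\Lambda^2(1+P)^{-1}dt+\Lambda\,dW$. The bounded process $Y=(1+P)^{-1}$ satisfies $dY=Y\Theta\,dW$, so $Y(t)=\E[(1+M)^{-1}|\F_t]$.

This martingale stays in $(\frac13,\frac12)$ before time $1$ and ends at an endpoint. By a time change, $\int_0^1Y^2\Theta^2dt$ has the law of a Brownian exit time from this interval. So $\int_0^1\Theta^2dt$ is not essentially bounded. Nevertheless, Theorem \ref{affine}(III) applies to every feasible finite system of affine constraints.
\end{example}

The second example shows that the exceptional set in Theorem \ref{generic} can be nonempty, and that randomness is essential.

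\begin{example}\label{triangle}
Let $n=m=3$, $dX=u\,dt$ and $X(0)=0$. Minimize
\[
J(u)=\|u\|^2+\E\big(X_1(1)+X_2(1)+X_3(1)\big)^2\quad\text{subject to}\quad\E X_i(1)^2=1,\ i=1,2,3 .
\]
Condition (CQ) holds by Proposition \ref{cq}(III), and $J$ is uniformly convex. So Theorem \ref{generic}(III) holds.

Every admissible control satisfies $\|u\|^2\ge\E|X(1)|^2=3$. Let $\zeta$ be $\F_t$-measurable and uniformly distributed on the three vectors $\sqrt{3/2}\,(e_i-e_{i+1})$, where $e_1,e_2,e_3$ are the unit vectors and $e_4=e_1$. The control $\zeta(1-t)^{-1}\one_{(t,1]}$ is admissible, and both its cost and its squared norm equal $3/(1-t)$. Letting $t\downarrow0$ gives
\[
V(0)=3,\qquad V(k)\le3+2\sqrt3\,\|k\| .
\]
A control attaining $V(0)$ would be constant in time, and hence deterministic by Blumenthal's zero-one law. But a deterministic admissible control has $X_i(1)=\pm1$, so its cost is at least $4$. Thus there is no optimal control at $k=0$.

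Now let $k$ be deterministic with $\|k\|\le1/10$. A deterministic admissible control has
\[
J_k(u)\ge\|u\|^2+1-2\|k\|\|u\|\ge4-2\sqrt3\,\|k\|>V(k).
\]
The state equation is solved path by path. So any lower bound for $J_k^\lambda$ on deterministic controls also holds on $\U$, and is at most $V(k)$. Hence the problem restricted to deterministic controls has a duality gap for all these $k$. The deterministic analogues of Theorems \ref{duality} and \ref{generic} are therefore false.

None of these $k$ belongs to $\mathcal O$. Otherwise, by Jensen's inequality, the unique minimizer $\widehat u_k$ of the uniformly convex Lagrangian would be deterministic, contradicting the last display.
\end{example}

\section{Conclusions}

For feasible SLQ problems in a Brownian filtration with finitely many affine constraints, strong duality needs no further hypothesis. Under uniform convexity the optimal control is a Riccati feedback, and invertibility of the dual problem depends only on the dynamics and the constraints. For finitely many indefinite quadratic constraints, (CQ) is exactly the condition for strong duality with dual attainment for all costs. Under (CQ), if the value is finite for every linear term, the problem is uniquely solvable by a Riccati feedback for an open dense set of linear terms.

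Some questions remain open. The genericity in Theorem \ref{generic} is topological, and we do not know whether a measure-theoretic version holds. Our arguments do not cover infinitely many constraints. Nor do they cover constraints that are nonlinear in expectations, such as a variance bound with a free mean.

\end{document}
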